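# RECOVERY TIME RESULTS FOR LARGE-SCALE NON-FIFO TRAFFIC NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how the time that a traffic network needs to clear its worst congestion depends on the size of the network. We study discrete-time non-FIFO networks with cycles, arbitrary merge priorities and an uncertain congested regime. Every cell is assumed to satisfy a Courant-Friedrichs-Lewy type condition and to have a demand above its equilibrium flow even when jammed. Margins, mean trip lengths and ratios of equilibrium flows obey fixed bounds. The recovery time is then at most logarithmic in the number of cells, and on road maps of polynomial growth it is bounded independently of that number. For maps of bounded degree, a size-independent bound holds for all parameter values if and only if the maps do not contain arbitrarily deep binary trees with boundedly subdivided edges.

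**Keywords:** traffic networks, large-scale systems, trapping regions, vector Lyapunov functions.

## 1. Introduction

Karafyllis and Papageorgiou [7] study large-scale traffic networks by means of trapping regions, i.e., sets that contain every solution after a common transient period. When the trapping region is free of congestion, the length of that period is the time the network needs to recover from any jam. *Does a larger network need longer to recover?*

We answer this question under assumption (H) of Section 2, which involves a margin $\kappa$, a bound $L$ on mean trip lengths and a bound $K$ on ratios of equilibrium flows. With $\tau=L/\kappa$, the answer has three parts:

- the uncongested equilibrium point is robustly globally exponentially stable with rate $1/\tau$, whatever the size and the topology (Theorem 2.3);
- for fixed $K$, the recovery time is $O(\tau\ln(\tau n))$ for $n$ cells and $O(\tau\ln(2\tau))$ on square grids of any size, and both orders are attained in explicit parameter ranges (Corollary 3.1 and Theorem 3.4);
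- on a family of maps of bounded degree, the recovery time is bounded for every choice of $\kappa,L,K$ exactly when, for every $k$, the binary trees that can be drawn in the maps with edges of length at most $k$ have bounded depth (Theorem 4.1).

The obstruction is already present in very simple traffic. On a binary tree, congestion can last for a time proportional to the depth, although there is no capacity drop, no cell is loaded above $5/6$ of its capacity, and no vehicle visits more than three cells.

The closest earlier results concern stability itself. The conditions of [7] require a fixed comparison matrix with spectral radius less than 1. Monotone freeway models were analyzed in [5], and global stability of monotone networks was obtained by $\ell_1$-contraction in [3,10]. Feedback stabilization under capacity drop and unknown priorities was achieved for freeways in [6] and for acyclic networks in [9]. Estimates that are uniform in the size follow from small-gain conditions, such as a uniform version of the row-sum test in [7] or the conditions of [8] for infinite networks. We impose no such condition, and our lower bounds show that no uniform cellwise estimate holds for the whole class considered here. We know of no earlier work that determines how the recovery time of these networks depends on the map. The non-FIFO rule matters, since first-in-first-out networks may never recover [10, Example 6].

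Several tools are borrowed. A weighted $\ell_1$ Lyapunov function with a penalty for congestion appears in [6]. Our use of Hall's theorem comes from the theory of paradoxical decompositions [4]. Proposition 4.4 is a finite relative of the theorem of Benjamini and Schramm [1] that graphs with positive Cheeger constant contain trees with the same property. The lower bound realizes in traffic the "Ponzi schemes" of [2].

**Notation.** The following conventions are used.

* $(s)_+=\max(s,0)$, $x^+$ is the state at the next time step, $P'$ is the transpose of $P$, and $\mathbf 1=(1,\dots,1)'$. Vector inequalities are componentwise.
* For a set $A$ of vertices of a graph, $|A|$ is its cardinality and $N_r(A)$ is the set of vertices at distance at most $r$ from $A$. If all degrees are at most $\Delta\ge2$, then $|N_r(i)|\le\Delta^{r+1}$.
* $\mathcal T_m$ is the complete binary tree with levels $0,\dots,m$. A *$k$-subdivision* of $\mathcal T_m$ is obtained by replacing its edges by internally disjoint paths with lengths between 1 and $k$. The original vertices are called *nodes*.

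## 2. A Vector Lyapunov Function for Traffic Networks

Cell $i\in\{1,\dots,n\}$ holds $x_i\in[0,a_i]$ vehicles. It has demand $f_i(d,x_i)\in[0,x_i]$, supply $g_i(d,x_i)\in[0,a_i-x_i]$ and attempted external inflow $v_i\ge0$, where $d\in D$ is a time-varying disturbance. The turning rates form a non-negative matrix $P=\{p_{i,j}\}$ with zero diagonal and row sums at most 1. The remaining demand leaves the network.

Cell $i$ rejects the flow

$$b_i=\Big(v_i+\sum_{j=1}^n p_{j,i}f_j(d,x_j)-g_i(d,x_i)\Big)_+ ,$$

which is divided among the senders:

$$b_i=\sum_{j=0}^n b_{j,i},\qquad 0\le b_{0,i}\le v_i,\qquad 0\le b_{j,i}\le p_{j,i}f_j(d,x_j)\quad(j\ge1).$$

The division is otherwise arbitrary and may change at every step. The dynamics are

$$x_i^+=x_i-f_i(d,x_i)+\sum_{j=1}^n b_{i,j}+v_i+\sum_{j=1}^n p_{j,i}f_j(d,x_j)-b_i. \tag{2.1}$$

Model (3.11) of [7] is the case in which $g_i=a_i-x_i$ and $b_i$ is divided in proportion to the attempted flows. A *map* of the network is any undirected graph $G$ on the cells in which $i,j$ are adjacent whenever $p_{i,j}>0$.

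**(H)** *The matrix $I-P$ is invertible and $f^*=(I-P')^{-1}v$ has positive entries. There exist $\delta>0$, $\kappa\in(0,1]$, $L,K\ge1$ and $c_i\in(0,a_i)$ such that, with $\bar f=(1+\delta)f^*$, the following hold for all $i,j$ and $d$.*

**(H1)** *On $[0,c_i]$ the demand does not depend on $d$, its difference quotients lie in $[\kappa,1]$, and $f_i(c_i)=\bar f_i$. On $[c_i,a_i]$ it is at least $\bar f_i$. Moreover, $\kappa a_i\le\delta f_i^*$.*

**(H2)** *$(f_i(d,s)-\bar f_i)_++(\bar f_i-g_i(d,s))_+\le(s-c_i)_+$ for all $s\in[0,a_i]$.*

**(H3)** *The vectors $h=(I-P)^{-1}\mathbf 1$ and $H=(I-P')^{-1}f^*$ satisfy $h_i\le L$ and $H_i\le Lf_i^*$. Moreover, $f_j^*\le Kf_i^*$.*

**Remark 2.1:**

**(a)** Assumption (H1) allows any capacity drop that leaves the demand at least $\bar f_i$.

**(b)** Assumption (H2) is of Courant-Friedrichs-Lewy type. It holds if $f_i,g_i$ are 1-Lipschitz in $s$ and there is a critical density $s_i\ge c_i$ such that $g_i\ge\bar f_i$ on $[0,s_i]$ and $f_i$ is non-increasing on $[s_i,a_i]$. Indeed, the second term vanishes for $s\le s_i$, and for $s>s_i$ the two terms are at most $s_i-c_i$ and $s-s_i$.

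**(c)** Since $(I-P)^{-1}=\sum_{t\ge0}P^t$, we have $h\ge\mathbf 1$ and $H\ge f^*$. In free flow, $h_i$ is the mean number of cells that a vehicle in cell $i$ will visit, and $H_i/f_i^*$ is the mean number that it has visited. Both counts include $i$.

Set $\tau=L/\kappa$ and $\Omega=[0,c_1]\times\dots\times[0,c_n]$. Define $x_i^*<y_i<c_i$ by

$$f_i(x_i^*)=f_i^*,\qquad f_i(y_i)=(1+\delta/2)f_i^*.$$

The point $x^*$ is the uncongested equilibrium point. Lemma 2.4 below shows that $\Omega$ is positively invariant and that no flow is rejected in $\Omega$.

**Definition 2.2:** *The recovery time $T$ is the least integer such that every solution of (2.1) satisfies $x(t)\in\Omega$ for all $t\ge T$. We write $T(G;\kappa,L,K)$ for the supremum of $T$ over all networks with map $G$ that satisfy (H) with these constants.*

Write $z_i=\min(x_i,c_i)$ and $w_i=(x_i-c_i)_+$, and define

$$V_i(x)=h_i|z_i-x_i^*|+Lw_i,\qquad W_i(x)=h_i(z_i-y_i)_++Lw_i.$$

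In place of a fixed comparison matrix, we prove one inequality for every set of cells.

**Theorem 2.3:** *Under (H), every step of (2.1) and every set $A$ of cells satisfy*

$$\sum_{i\in A}V_i(x^+)\le\Big(1-\frac1\tau\Big)\sum_{i\in N_2(A)}V_i(x), \tag{2.2}$$

$$\sum_{i\in A}W_i(x^+)\le\Big(1-\frac1{2\tau}\Big)\sum_{i\in N_2(A)}W_i(x). \tag{2.3}$$

*In particular, $x^*$ is robustly globally exponentially stable, and every solution satisfies*

$$\sum_{i\in A}|x_i(t)-x_i^*|\le Le^{-t/\tau}\sum_{i\in N_{2t}(A)}|x_i(0)-x_i^*|. \tag{2.4}$$

The proof separates the state into a part that moves in free flow and a queue that can be displaced but cannot grow. For $z\in\Omega$, let $\Phi(z)=z-f(z)+v+P'f(z)$.

**Lemma 2.4:** *Under (H), $\Phi(\Omega)\subseteq\Omega$, and no flow is rejected when $x\in\Omega$. For every state $x$, we have $x^+=\Phi(z)+\hat w$, where $\hat w\ge0$ and*

$$\sum_{i\in A}\hat w_i\le\sum_{i\in N_2(A)}w_i\quad\text{for every }A. \tag{2.5}$$

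**Proof:** For $z\in\Omega$ we have $v+P'f(z)\le v+P'\bar f\le\bar f$. The function $s-f_i(s)$ is non-negative and non-decreasing on $[0,c_i]$. Hence $0\le\Phi_i(z)\le(c_i-\bar f_i)+\bar f_i=c_i$.

Put $e_i=(f_i(d,x_i)-\bar f_i)_+$ and $\tilde e_i=(\bar f_i-g_i(d,x_i))_+$. By (H1), $f_i(d,x_i)=f_i(z_i)+e_i$, and by (H2), $e_i+\tilde e_i\le w_i$. It follows that

$$b_i\le(P'e)_i+\tilde e_i ,$$

and the right-hand side vanishes when $x\in\Omega$. Equation (2.1) gives

$$\hat w_i=\rho_i+\sum_{j=1}^n b_{i,j},\qquad \rho_i:=w_i-e_i+(P'e)_i-b_i\ge0.$$

Only neighbours of $i$ reject flow from $i$, and the row sums of $P$ are at most 1. Therefore

$$\sum_{i\in A}\hat w_i\le\sum_{i\in N_1(A)}(\rho_i+b_i)\le\sum_{i\in N_1(A)}(w_i-e_i)+\sum_{i\in N_2(A)}e_i\le\sum_{i\in N_2(A)}w_i.\qquad\lhd$$

**Proof of Theorem 2.3:** The function $V_i$ is $L$-Lipschitz in $x_i$. By Lemma 2.4,

$$V_i(x^+)\le h_i|\Phi_i(z)-x_i^*|+L\hat w_i.$$

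Let $u_i=|f_i(z_i)-f_i^*|\le|z_i-x_i^*|$. Since $\Phi(x^*)=x^*$, and both $f_i(s)$ and $s-f_i(s)$ are non-decreasing on $[0,c_i]$,

$$|\Phi_i(z)-x_i^*|\le|z_i-x_i^*|-u_i+(P'u)_i.$$

We sum over $A$ and use $Ph=h-\mathbf 1$ and (2.5):

$$\sum_{i\in A}V_i(x^+)\le\sum_{i\in N_2(A)}\Big(h_i\big(|z_i-x_i^*|-u_i\big)+(h_i-1)u_i+Lw_i\Big)=\sum_{i\in N_2(A)}\big(V_i(x)-u_i\big).$$

If $x_i\le c_i$, then $u_i\ge\kappa|x_i-x_i^*|$. If $x_i>c_i$, the same holds because $u_i=\delta f_i^*\ge\kappa a_i$. Since $|x_i-x_i^*|\le V_i(x)\le L|x_i-x_i^*|$, we obtain (2.2), and (2.4) follows by iteration.

For (2.3), take $u_i=(f_i(z_i)-f_i(y_i))_+$. Since $\Phi(y)=y-\delta v/2\le y$,

$$(\Phi_i(z)-y_i)_+\le(\Phi_i(z)-\Phi_i(y))_+\le(z_i-y_i)_+-u_i+(P'u)_i.$$

The same summation gives $\sum_{A}W_i(x^+)\le\sum_{N_2(A)}(W_i(x)-u_i)$. The same two cases give $u_i\ge\frac\kappa2(x_i-y_i)_+\ge W_i(x)/(2\tau)$. $\lhd$

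## 3. Recovery Time Estimates

**Corollary 3.1:** *Assume (H), and let $\gamma(r)=\max_i|N_r(i)|$. Then $T\le t$ for every integer $t\ge0$ with*

$$K\tau\,\gamma(2t)\,e^{-t/\tau}\le1. \tag{3.1}$$

*In particular, $T\le\lceil\tau\ln(K\tau n)\rceil$. If $\gamma(r)\le Cr^q$ for all $r\ge1$, where $C,q\ge1$, then*

$$T\le\big\lceil2\tau\ln\big(KC\tau(4q\tau)^q\big)\big\rceil, \tag{3.2}$$

*whatever the number of cells.*

**Proof:** We have $|x_j(0)-x_j^*|\le a_j\le K\delta f_i^*/\kappa$ for all $i,j$. Thus (2.4) with $A=\{i\}$ and (3.1) give

$$x_i(t)-x_i^*\le\delta f_i^*\le c_i-x_i^*.$$

Hence $x(t)\in\Omega$, and the solution stays there. The explicit bounds follow from $\gamma\le n$ and from $(2t)^q\le(4q\tau)^qe^{t/(2\tau)}$. $\lhd$

The recovery time also bounds the reach of a permanent incident of any severity.

**Corollary 3.2:** *Let a network satisfy (H) and have recovery time $T$. Change the demands, supplies and external inflows of a set $Z$ of cells arbitrarily, possibly violating (H). Then every solution of the changed network satisfies $x_i(t)\le c_i$ for all $t\ge T$ and $i\notin N_{2T}(Z)$.*

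**Proof:** Start the original network from $x(t-T)$ with the same disturbance. Use the same division of rejected flow at every cell whose supply and attempted inflows agree in the two networks. The update of a cell involves only cells within distance 2. By induction, after $s$ steps the two states agree outside $N_{2s}(Z)$. Take $s=T$. $\lhd$

We next construct networks that recover slowly.

**Proposition 3.3:** *Let $\kappa\le1/84$ and $j\ge1$. Suppose that $G$ contains a $k$-subdivision of $\mathcal T_{3j}$ in which every path between adjacent nodes has length at least $k_0$. Then there is a network with map $G$ that satisfies (H) with constants $\kappa$, $L=2k+1$, $K=5$, $\delta=1/5$, and has*

$$T>2jk_0\mu,\qquad\text{where }\ \mu=\Big\lfloor\frac1{42\kappa}\Big\rfloor-1\ge\frac1{126\kappa}. \tag{3.3}$$

*The bound is attained without disturbances or capacity drop, and with the supplies and the proportional rule of [7].*

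**Proof:** *The network.* Call the nodes at levels congruent to $0,1,2$ modulo 3 *exits*, *collectors* and *entries*, respectively. The root and the leaves are exits. Call the paths between adjacent nodes *roads*.

An entry has external inflow 21 and sends one third of its demand into each of its three roads. These lead to its parent, a collector, and to its two children, which are exits. A collector sends all its demand towards its parent, an exit. Interior cells of a road pass all their demand along the road. The demand of an exit leaves the network. No other cell of the tree has an external inflow.

Every cell has storage $a=42(\mu+1)$, supply $a-x_i$ and demand $\min(x_i,F_i)$. The table lists the capacities $F_i$, the resulting equilibrium flows, and numbers $\varphi_i$ used below.

| Cell | $F_i$ | $f_i^*$ | $\varphi_i$ |
|---|---|---|---|
| entry | 42 | 21 | 21 |
| on a road from an entry to a collector | 14 | 7 | 9 |
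| on a road from an entry to an exit | 14 | 7 | 6 |
| collector, or on the road leaving it | 42 | 14 | 18 |
| exit other than the root and the leaves | 42 | 35 | 42 |
| root | 36 | 28 | 36 |
| leaf | 42 | 7 | 6 |

Cells outside the tree exchange no flow with other cells and have $v_i=7$, $F_i=42$.

Assumption (H1) holds with $c_i=\bar f_i=6f_i^*/5\le F_i$, because $\kappa a\le1\le f_i^*/5$. Assumption (H2) holds by Remark 2.1(b) with $s_i=42$. No trip visits more than $2k+1$ cells, so $P^{2k+1}=0$. Together with $P\mathbf 1\le\mathbf 1$ and $P'f^*\le f^*$, this gives (H3).

*The initial state.* On the tree, start from $\tilde x_i=a-\varphi_i$. Every demand then equals $F_i$, and every supply equals $\varphi_i$. Each entry, interior road cell and leaf accepts $\varphi_i$ from its only sender. At the merges, the proportional rule gives the following flows:

- a collector is offered $14+14$ and accepts $9+9$;
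- the root is offered $42+42$ and accepts $18+18$;
- any other exit that is not a leaf is offered $42+42+14$ and accepts $18+18+6$.

An entry therefore sends $9+6+6=21$. Thus inflow and outflow both equal $\varphi_i$ at every cell of the tree except the leaves.

*The duration.* Call a cell *inbound* if it sends flow to its neighbour in the direction of the root. The *rank* of a cell is the number of inbound cells on the path from the root to it, itself included. Every leaf has rank at least $\nu=2jk_0$.

For $1\le q\le\nu$, let $U_q$ be the set of cells of rank less than $q$, and let $E_q$ be the set of inbound cells of rank $q$. The set $U_q$ contains no leaf. Its cells send flow only to cells of $U_q$ and receive flow only from cells of $U_q\cup E_q$. Hence the following holds.

**(P):** If $x=\tilde x$ on $U_q$ and $x_i\ge42$ on $E_q$, then $x^+=\tilde x$ on $U_q$.

We have $\tilde x_i\ge42\mu$, and a cell loses at most 42 vehicles per step. So a cell that is at $\tilde x_i$ at time $t$ holds at least 42 vehicles up to time $t+\mu-1$. By (P), $x(t)=\tilde x$ on $U_\nu$ for $t\le\mu$. Since $E_{q-1}\subseteq U_q$, downward induction gives $x(t)=\tilde x$ on $U_q$ for $t\le(\nu-q+1)\mu$.

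The root belongs to $U_1$. At time $\nu\mu$ it therefore holds $a-36\ge48$ vehicles, which exceeds every $c_i$. $\lhd$

In this network each entry sends 6 vehicles instead of 7 to each child and passes the surplus towards the root. Because the tree doubles at every level, this surplus keeps the exits above it saturated.

**Theorem 3.4:** *There are absolute constants $C_1,C_2>0$ such that the following hold for $\kappa\le1/84$.*

**(a)** *If $L\ge3$ and $n\ge\tau^2$, then the maximum of $T(G;\kappa,L,5)$ over graphs with $n$ vertices lies between $C_1\tau\ln n$ and $C_2\tau\ln n$.*

**(b)** *If $L\ge1/\kappa$ and $G$ is a square grid with at least $L^2$ vertices per side, then $T(G;\kappa,L,5)$ lies between $C_1\tau\ln\tau$ and $C_2\tau\ln\tau$.*

**Proof:** The upper bounds follow from Corollary 3.1, with $\gamma(r)\le5r^2$ for grids.

(a) Take $k=k_0=\lfloor(L-1)/2\rfloor\ge L/5$ and $j=\lfloor\log_8(n/L)\rfloor\ge\frac14\log_8n$. The subdivision of $\mathcal T_{3j}$ with all paths of length $k$ has at most $2k8^j\le n$ vertices. Add isolated vertices and apply (3.3).

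(b) Take $k_0=\lfloor(L-1)/4\rfloor$, $j=\lfloor\log_8k_0\rfloor\ge1$ and $m=3j$. Join each node of level $q<m$ to its children by going $2^{m-q-1}$ steps left or right and then $k_0$ steps down. The descendants of such a node stay at horizontal distance less than $2^{m-q}$ from it, so the paths are internally disjoint. Their lengths lie in $[k_0,2k_0]$, and the drawing fits in the grid. Now (3.3), with $k=2k_0$, gives a lower bound of order $\tau\ln L$. Finally, $\ln\tau\le2\ln L$. $\lhd$

## 4. Maps with Size-Independent Recovery Time

We now show that the trees of Proposition 3.3 are the only obstruction. Let $\beta_k(G)$ be the largest $m$ such that $G$ contains a $k$-subdivision of $\mathcal T_m$ as a subgraph.

**Theorem 4.1:**

**(a)** *For all $\kappa,L,K$ and $\Delta\ge2$ there exist $k$ and $C$ such that every graph $G$ with degrees at most $\Delta$ satisfies*

$$T(G;\kappa,L,K)\le C\,(1+\beta_k(G)).$$

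**(b)** *For every $k\ge1$ and every graph $G$,*

$$T\big(G;\tfrac1{84},2k+1,5\big)\ge\tfrac13(1+\beta_k(G)).$$

The characterization announced in Section 1 is an immediate consequence.

**Corollary 4.2:** *Let $\mathcal G$ be a family of finite graphs with uniformly bounded degrees. Then $\sup_{G\in\mathcal G}T(G;\kappa,L,K)<\infty$ for all $\kappa,L,K$ if and only if $\sup_{G\in\mathcal G}\beta_k(G)<\infty$ for all $k$.*

Call a mapping $\pi$ from the vertices of $\mathcal T_M$ to those of $G$ an *$r$-funnel of depth $M$* if it is injective on each level and sends adjacent vertices to vertices at distance at most $r$. We first obtain a funnel from long-lived congestion, and then a subgraph from a funnel.

**Proposition 4.3:** *For all $\kappa,L,K$ and $\Delta\ge2$ there exist positive integers $r,t_2$ with the following property. Suppose that a network satisfies (H), that its map $G$ has degrees at most $\Delta$, and that $T>Mt_2$ for an integer $M\ge0$. Then $G$ has an $r$-funnel of depth $M$.*

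**Proof:** Let $t_1=\lceil\tau\ln(2L)\rceil$. Choose $t_2>t_1$ so large that

$$2K\tau(t_1+1)\Delta^{t_1+2}e^{-(t_2-t_1)/(2\tau)}\le\tfrac12, \tag{4.1}$$

and let $r=2t_2+t_1+1$. Since $\Omega$ is positively invariant, there is a solution with $x(Mt_2)\notin\Omega$. Define

$$J_m=\{i:\ x_i(t)>c_i\text{ for some }t\in[mt_2,\,mt_2+t_1]\}.$$

Then $J_M\ne\emptyset$. Fix $m\ge0$ and put $t_0=mt_2+t_1$.

*Step 1: if $x_i(t_0)>y_i$, then $N_{t_1+1}(i)$ meets $J_m$.*

Suppose that $N_{t_1+1}(i)$ does not meet $J_m$. For $j\in N_{t_1+1}(i)$ and $0\le s\le t_1$ we then have $x_j(mt_2+s)\le c_j$, and we put $u_j(s)=f_j(x_j(mt_2+s))-f_j^*$.

For $j\in N_{t_1-1}(i)$ and $s<t_1$, inequality (2.5) gives $\hat w_j=0$, so $x_j$ changes by $(P'u(s))_j-u_j(s)$. By (H1),

$$u_j(s+1)=(1-\theta)u_j(s)+\theta\,(P'u(s))_j$$

for some $\theta\in[\kappa,1]$ depending on $j$ and $s$. We have $u_j(0)\le\delta f_j^*\le\delta H_j$ and $P'H=H-f^*\le(1-1/L)H$. Induction on $s$ gives

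$$u_j(s)\le\delta(1-1/\tau)^sH_j\quad\text{for }j\in N_{t_1-s}(i).$$

In particular, $u_i(t_1)\le\delta Le^{-t_1/\tau}f_i^*\le\delta f_i^*/2$. This means that $x_i(t_0)\le y_i$, which proves Step 1.

*Step 2: every $A\subseteq J_{m+1}$ satisfies*

$$|N_r(A)\cap J_m|\ge2|A|. \tag{4.2}$$

There is a time $t$ with $t_2-t_1\le t-t_0\le t_2$ at which at least $|A|/(t_1+1)$ cells of $A$ satisfy $x_i(t)>c_i$. Each of them has $W_i(x(t))\ge c_i-y_i\ge\delta f_i^*/2$.

On the other hand, $W_j\le La_j\le\tau\delta f_j^*$ always, and $W_j(x(t_0))=0$ unless $x_j(t_0)>y_j$. By Step 1, at most $\Delta^{t_1+2}|N_r(A)\cap J_m|$ cells of $N_{2t_2}(A)$ satisfy $x_j(t_0)>y_j$. Iterating (2.3) from $t_0$ to $t$, we get

$$\frac{|A|}{t_1+1}\le2K\tau\,e^{-(t_2-t_1)/(2\tau)}\Delta^{t_1+2}\,|N_r(A)\cap J_m|.$$

Together with (4.1), this proves (4.2).

*Step 3.* Hall's theorem states that a finite family of finite sets has distinct representatives if, for every $s$, any $s$ of the sets have at least $s$ elements in their union. By (4.2), it applies to the family consisting of two copies of $N_r(i)\cap J_m$ for each $i\in J_{m+1}$. Thus each cell of $J_{m+1}$ can be given two children in $J_m$, within distance $r$, with all these children distinct. The descendants of one cell of $J_M$ form the required funnel. $\lhd$

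Different levels of a funnel may overlap, and the paths that realize its edges may cross. The next proposition removes both defects.

**Proposition 4.4:** *For all $\Delta\ge2$ and $r\ge1$ there exist $\ell,k$ such that every graph $G$ with degrees at most $\Delta$ and an $r$-funnel of depth $M$ satisfies $\beta_k(G)\ge\lfloor M/\ell\rfloor$.*

**Proof:** Let $\eta=\Delta^{r+1}$. Choose an integer $R\ge2$ so large that, with $\ell=4R$,

$$4\eta\sum_{s>R/2}s\,2^{-s/2}+8\eta\ell\sum_{s>R}2^{-s/2}\le\tfrac12. \tag{4.3}$$

The case $M<\ell$ is trivial, so after truncation we may assume that $M=m\ell$ with $m\ge1$. Say that two vertices of $\mathcal T_M$ *conflict* if their distance in the tree exceeds $R$ while their images under the funnel $\pi$ are within distance $r$. Since $\pi$ is injective on levels, a vertex conflicts with at most $\eta$ vertices of each level.

*Step 1: a subtree without conflicts.* Let $o$ be a vertex whose level is divisible by $\ell$. If $o$ is a leaf, the only *skeleton* at $o$ is $\{o\}$. Otherwise, a skeleton at $o$ consists of two *halves*, one for each child of $o$. A half is a descending path of length $\ell$ from $o$ through that child, together with a skeleton at the end of the path.

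We claim that there is a random skeleton $\Sigma_o$ at $o$ that contains no conflicting pair and satisfies

$$\Pr(\xi\in\Sigma_o)\le4^{\lceil t/\ell\rceil}2^{-t}\quad\text{for every }\xi\text{ lying }t\text{ levels below }o. \tag{4.4}$$

This is clear for leaves, and we proceed upwards. Build the two halves independently, choosing each path uniformly and attaching the random skeleton already constructed at its end. A vertex $t\ge1$ levels below $o$ is included with probability at most

$$\tfrac12\,4^{\lceil t/\ell\rceil}2^{-t}\le\varepsilon_t:=2\cdot4^{t/\ell}2^{-t}. \tag{4.5}$$

Consider conflicting pairs $\xi,\xi'$ lying $t\le t'$ levels below $o$. For given $t,t'$ there are at most $\eta2^t$ of them. No such pair lies within one attached skeleton, so two cases remain.

(i) The vertices lie in different halves and $t\ge1$. Then $t'>R/2$, and the pair is included with probability at most $\varepsilon_t\varepsilon_{t'}$. Since $\ell\ge8$, we have $\eta2^t\varepsilon_t\varepsilon_{t'}\le4\eta2^{-t'/2}$. The sum over $t,t'$ is at most the first term of (4.3).

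(ii) The vertices lie in the same half and $t<\ell$. Then $\xi'$ is a descendant of $\xi$, so $s=t'-t>R$. The pair is included with probability at most $\varepsilon_{t'}$, and $\eta2^t\varepsilon_{t'}\le8\eta2^{-s/2}$. The sum over $t,s$ is at most the second term of (4.3).

Thus there is no conflict with probability at least $1/2$. Conditioning on this event at most doubles the first bound in (4.5), which proves (4.4).

*Step 2: the subgraph.* Fix a skeleton $\Sigma$ at the root without conflicts. It is a copy of $\mathcal T_m$ in which each edge is replaced by a path of length $4R$. For every edge $\xi\xi'$ of $\Sigma$, choose a path of length at most $r$ in $G$ from $\pi(\xi)$ to $\pi(\xi')$.

For a subtree $Z$ of $\Sigma$, let $[Z]$ be the union of the paths chosen for its edges. This subgraph is connected, and each of its vertices is within distance $r/2$ of $\pi(Z)$. Hence $[Z]$ and $[Z']$ are disjoint whenever the distance between $Z$ and $Z'$ in $\Sigma$ exceeds $R$.

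For each node $o$ of $\mathcal T_m$, let $Z_o$ be the ball of radius $R$ around it in $\Sigma$. For each edge $e=oo'$ of $\mathcal T_m$, let $Z_e$ be the middle part, of length $2R$, of the corresponding path. The graphs $[Z_o]$ are pairwise disjoint, and so are the graphs $[Z_e]$. Moreover, $[Z_e]$ meets $[Z_o]$ exactly when $o$ is an end of $e$.

In each $[Z_e]$, take a shortest path from $[Z_o]$ to $[Z_{o'}]$. It meets these two graphs only at its ends. Each $[Z_o]$ contains at most three such ends. Join them by a minimal subtree of $[Z_o]$. Let the node $o$ be represented by their median in this subtree if there are three ends, and by one of the ends otherwise. The result is a subdivision of $\mathcal T_m$ in $G$ whose paths have length at most $k:=3Rr+2Rr+3Rr$. $\lhd$

**Proof of Theorem 4.1:** (a) Take $r,t_2$ from Proposition 4.3, and then $\ell,k$ from Proposition 4.4. If some network had $T>t_2\ell(1+\beta_k(G))$, the two propositions would give $\beta_k(G)\ge1+\beta_k(G)$. So the claim holds with $C=t_2\ell$.

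(b) Let $j=\lfloor\beta_k(G)/3\rfloor$. If $j\ge1$, Proposition 3.3 with $k_0=\mu=1$ gives a network with $T\ge2j+1$. If $j=0$, use only the unconnected cells of that proof; then $T\ge1$ because $c_i<a_i$. In both cases $T\ge j+1\ge(1+\beta_k(G))/3$. $\lhd$

**Example 4.5:** The recovery time can be bounded on maps of exponential growth. Consider the rooted tree in which a vertex of level $j$ has two children if $j$ is a positive squarefree integer, and one child otherwise. Let $\mathcal G$ be the family of its finite truncations. The squarefree integers have positive density, so the balls around the root grow exponentially. For large $\tau$, condition (3.1) therefore gives no uniform bound.

Fix $k$. By the Chinese remainder theorem, blocks of $k$ consecutive non-squarefree integers recur with some period $\Pi$. Take a $k$-subdivision of $\mathcal T_m$ in the tree, with $m\ge2$, and consider the $2^{m-1}-1$ non-leaf nodes in one of the two branches at its root. They have degree 3, so they lie on squarefree levels. They are linked by paths of length at most $k$, which cannot cross a block.

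These nodes and paths therefore form a subtree within $\Pi+2k$ consecutive levels, which has fewer than $2^{\Pi+2k}$ vertices. Hence $\beta_k\le\Pi+2k+1$ on $\mathcal G$. By Corollary 4.2, the recovery time is bounded on $\mathcal G$ for every $\kappa,L,K$. $\lhd$

## 5. Concluding Remarks

Under assumption (H), the total deviation from the uncongested equilibrium point decays at a rate that depends only on the margin and on the trip lengths. Congestion can nevertheless persist at one cell, but only if it is fed by congestion that doubles repeatedly as one goes back in time. On maps of bounded degree, this requires a deep binary tree.

Three questions are left open:

- the characterization when the directions of the roads are prescribed, since $T(G;\kappa,L,K)$ is a worst case over all directions;
- the exact order of the recovery time on grids when $1/\kappa$ is larger than every fixed power of $L$;
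- the recovery time when a jammed cell has a demand below its equilibrium flow, which (H1) excludes.
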